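\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sbf}{\mathbf s}
\newcommand{\ebf}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Pcal}{\mathcal P}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[How many copies of a weak sensor are needed?]{How many copies of a weak sensor are needed? A necessary and sufficient condition for sparse recovery in random fusion frames}
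\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fixed sensing matrix with $N$ columns is used $n$ times, each time behind a random coordinate projection. For every matrix and every sparsity $s$, we determine how large $n$ must be for all $s$-sparse signals to be recovered with bounded noise amplification. Up to constants, the answer is $\log N+\Lambda_s$, where $\Lambda_s$ measures the sidelobes of the best point spread functions of the sensor and is computed by convex programming. Above this threshold, basis pursuit denoising is stable and robust. Below it, no decoder is robust. The threshold extends to distributed sparsity.

As consequences, $\log N+\mu^2s\log(eN/s)$ copies of any sensor of coherence $\mu$ suffice up to a constant. Explicit sensors reach the optimal total of $s\log(eN/s)$ measurements, even when the restricted isometry property fails. A Gaussian sensor loses exactly one more logarithm.
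\end{abstract}

\maketitle

\noindent{\bf Keywords} Compressed sensing; Fusion frame; Random masks; Parallel acquisition

\section{Problem statement}

Let $\K$ be $\R$ or $\mathbb C$, and let $N\ge2$. All $s$-sparse vectors of $\K^N$ can be recovered from about $s\log(eN/s)$ linear measurements if the sensing matrix can be designed freely. Often it cannot. One is handed a device $A\in\K^{m\times N}$ with too few rows, and the only freedom is to use it several times behind different filters.

Aceska, Bouchot and Li \cite{ABL} proposed to take the projections $P_1,\dots,P_n$ of a fusion frame as filters, and to observe
\begin{equation}\label{eq:model}
y^{(i)}=AP_ix+\ebf^{(i)},\qquad 1\le i\le n .
\end{equation}
Their guiding principle is that $n$ weak devices should replace one device that is $n$ times stronger. They justify it for signals whose pieces $P_ix$ can each be recovered by a single device. This leaves the basic question open: \emph{given $A$, how many copies are needed to recover all $s$-sparse signals?}

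We answer it for every $A$, when the filters are the random coordinate projections of \cite[Section 3.1]{ABL} in their binomial form. Fix $\theta\in(0,1)$, for instance $\theta=1/2$, and let
\[
P_i=\operatorname{diag}(b_{i1},\dots,b_{iN}),\qquad b_{il}\ \text{independent Bernoulli}(\theta).
\]
We scale the sensor so that its columns satisfy $\|a_l\|_2\le1$. Nothing else is assumed about it. The noise has \emph{level} $\eta$ if $\frac1n\sum_i\|\ebf^{(i)}\|_2^2\le\eta^2$. The natural decoder is basis pursuit denoising,
\begin{equation}\label{eq:bpdn}\tag{BPDN}
\widehat x\in\operatorname{argmin}\Big\{\|z\|_1:\ \frac1n\sum_{i=1}^n\|AP_iz-y^{(i)}\|_2^2\le\eta^2\Big\}.
\end{equation}
Throughout, $C$ and $c$ are positive constants that depend only on $\theta$ and may change between occurrences. Logarithms are natural, and $[N]=\{1,\dots,N\}$.

\subsection{Examples}

\subsubsection{Random mask imaging}
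A scene is reflected by an array of micromirrors, blurred by a lens, and recorded by $m$ detectors. The mirrors implement $P_i$, and the optics fix $A$. For equal column norms, Bahmani and Romberg \cite{BR} proved that order $s\log N$ masks suffice. This bound is the same for one detector as for many, and they left its sharpness and the dependence on $m$ open.

\subsubsection{Parallel acquisition}
In parallel magnetic resonance imaging, all coils sample the same frequencies, each through its own spatial profile. Synthetic aperture radar has a similar form \cite{ABL,CA1}. Model \eqref{eq:model} idealizes these systems by taking random profiles. The question is then which sampling patterns make the best use of an additional channel.

\subsection{Contributions}

A vector $u\in\K^m$ with $a_j^*u=1$ is a linear filter focused on the index $j$. Its point spread function is $A^*u$, and the entries $a_l^*u$ with $l\ne j$ are its sidelobes.

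\begin{definition}\label{def:load}
For a vector $z$ with at least $s$ entries, let
\[
L_s(z)=\max_{|T|\ge s}\ s\log\Big(\frac{e|T|}{s}\Big)\cdot\frac1{|T|}\sum_{l\in T}|z_l|^2 ,
\]
where $T$ ranges over sets of indices of $z$. For $\tau\ge1$, the \emph{sidelobe load} of $A$ is
\[
\Lambda_s(A,\tau)=\max_{j\in[N]}\ \min\big\{L_s(A^*u):\ a_j^*u=1,\ \|u\|_2\le\tau\big\},
\]
with the convention $\min\varnothing=\infty$.
\end{definition}

Thus $L_s$ multiplies the classical measurement count for a window $T$ by the mean power on $T$, and takes the worst window. It is convex and is evaluated by sorting. Hence $\Lambda_s$ is obtained from $N$ convex programs. Write $\sigma_s(x)_1$ for the $\ell^1$ error of best $s$-term approximation of $x$.

\begin{theorem}\label{thm:intro}
Let $A$ be any sensor, $1\le s\le N$, $\tau\ge1$ and $0<\varepsilon\le1/2$.
\begin{enumerate}
\item[(a)] Suppose that
\[
n\ge C\tau^2\big(\Lambda_s(A,\tau)+\log(N/\varepsilon)\big).
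\]
Then with probability at least $1-\varepsilon$, simultaneously for all $x\in\K^N$, all $\eta\ge0$ and all noise of level $\eta$, every solution of \eqref{eq:bpdn} satisfies
\begin{equation}\label{eq:guarantee}
\|\widehat x-x\|_2\le\frac{\sigma_s(x)_1}{\sqrt s}+C\tau\eta .
\end{equation}
\item[(b)] Suppose that, with probability at least $1/2$, some decoder has error at most $\tau\eta$ for all $s$-sparse signals, all $\eta\ge0$ and all noise of level $\eta$. Then
\[
n\ge c\big(\tau^{-2}\Lambda_s(A,C\tau)+\log N\big).
\]
\end{enumerate}
\end{theorem}

For bounded noise amplification $\tau$, the number of devices is therefore $\log N+\Lambda_s$, up to constant factors in $n$ and $\tau$. Section~\ref{sec:examples} gives the following values for fixed $\tau$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
\hline
Sensor & Load $\Lambda_s$\\ \hline
Any sensor & at least $(s/m)\log(eN/s)$\\
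Unit columns, coherence $\mu$ & at most $1+\mu^2s\log(eN/s)$\\
Chirps, Fourier rows from a Singer set & of order $1+(s/m)\log(eN/s)$\\
Gaussian, $\log N\le m\le s\le cN$ & of order $(s/m)\log^2(eN/s)$\\
Low-pass, with $s'=\min(s,N/m)$ & of order $s'\log(eN/(ms'))$\\ \hline
\end{tabular}
\end{center}

The load concerns one index at a time, yet it governs all supports at once. For a single device, coherence conditions only reach $s$ of order $1/\mu$. Here a logarithmic number of projections reaches $s$ of order $1/\mu^2$.

Two stronger statements lie behind Theorem~\ref{thm:intro}. Sufficiency holds for an arbitrary family of supports (Theorem~\ref{thm:suff}). Necessity holds even if only one entry of the signal is to be estimated (Theorem~\ref{thm:nec}). Together they also give the threshold for distributed sparsity (Theorem~\ref{thm:main}).

Section~\ref{sec:tools} collects the tools and discusses earlier work. Section~\ref{sec:examples} computes the load of several sensors. Section~\ref{sec:theory} contains the general theory.

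\section{General tools and models}\label{sec:tools}

\subsection{Compressed sensing without upper bounds}

The whole system is described by the matrix
\[
\Phi v=\frac1{\sqrt n}(AP_1v,\dots,AP_nv)=\frac1{\sqrt n}\sum_{l=1}^Nv_l\,b_l\otimes a_l ,\qquad b_l=(b_{il})_{i\le n}.
\]
Its columns have norm at most $1$. For such a matrix, a lower bound on sparse vectors already implies stable recovery. This is the transfer principle of Oliveira \cite{Oli} and of Lecu\'e and Mendelson \cite{LM}. We recall its proof.

\begin{lemma}\label{lem:transfer}
Suppose that $\|v\|_2\le t\|\Phi v\|_2$ for all $q$-sparse $v$, where $q\ge16t^2s$ is an integer. Then the solutions of \eqref{eq:bpdn} satisfy $\|\widehat x-x\|_2\le\sigma_s(x)_1/\sqrt s+4t\eta$.
\end{lemma}

\begin{proof}
Given $v\ne0$, consider the random vector equal to $\|v\|_1\sgn(v_l)\ebf_l$ with probability $|v_l|/\|v\|_1$, where $(\ebf_l)$ is the canonical basis. The average $Y$ of $q$ independent copies is $q$-sparse and has mean $v$. Hence
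\[
\|v\|_2^2\le\E\|Y\|_2^2\le t^2\,\E\|\Phi Y\|_2^2\le t^2\big(\|\Phi v\|_2^2+\|v\|_1^2/q\big),
\]
and so $\|v\|_2\le t\|\Phi v\|_2+\|v\|_1/(4\sqrt s)$. Apply this to $v=\widehat x-x$. Feasibility gives $\|\Phi v\|_2\le2\eta$, and $\|\widehat x\|_1\le\|x\|_1$ gives $\|v\|_1\le2\sqrt s\|v\|_2+2\sigma_s(x)_1$.
\end{proof}

\subsection{Entropy and martingales}

We write $H$ for Shannon entropy. We use the chain rules, Pinsker's inequality, Hoeffding's lemma and Gaussian concentration in their textbook forms \cite{BLM}. The symbols $\Ex_1,\dots,\Ex_N$ always denote independent exponential variables of mean $1$.

Let $\omega(p)=p\log(e/p)$, with $\omega(0)=0$. This function is increasing and concave on $[0,1]$. It dominates the entropy of a Bernoulli$(p)$ variable, and
\begin{equation}\label{eq:omega}
\omega(p)\le p\log(1/q)+q\quad(q>0),\qquad\qquad \omega(p)\le k\,\omega(p/k)\quad(k\ge1).
\end{equation}
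Moreover, for every event $F$,
\begin{equation}\label{eq:expevent}
\E[\Ex_l\one_F]\le\omega(\Prob(F)).
\end{equation}
To see this, use $\Ex_l\one_F\le t\one_F+(\Ex_l-t)_+$ with $t=\log(1/\Prob(F))$.

The next lemma bounds the cost of describing a random support in stages. It is a weighted, entropic relative of Talagrand's minoration for exponential processes \cite{Tal}. Its proof is a sequential coupling of Knothe--Rosenblatt type.

\begin{lemma}\label{lem:entropy}
Let $J_0,\dots,J_K$ be disjoint random subsets of $[N]$, and let $w_k=2^{-k}w_0>0$. These sets can be coupled with $\Ex_1,\dots,\Ex_N$ so that
\[
\sum_kw_k\,H(J_k\mid J_0,\dots,J_{k-1})\le\E\sum_kw_k\sum_{l\in J_k}(\Ex_l+2).
\]
\end{lemma}

\begin{proof}
The variables $t_l=\exp(-\Ex_l)$ are independent and uniform on $(0,1]$. We use them to generate the indicators $I_{kl}=\one_{\{l\in J_k\}}$ in lexicographic order of $(k,l)$. Let $p_{kl}$ be the probability, under the prescribed law, that $I_{kl}=1$ given the indicators generated so far. Set
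\[
q_{-1,l}=0,\qquad q_{kl}=q_{k-1,l}+(1-q_{k-1,l})p_{kl},\qquad I_{kl}=\one_{\{q_{k-1,l}<t_l\le q_{kl}\}} .
\]
A history of indicators determines all thresholds used so far. The event that this history occurs is therefore a product of intervals in $(t_1,\dots,t_N)$. If $l$ has not yet been selected, its interval is $(q_{k-1,l},1]$, so $I_{kl}=1$ with conditional probability $p_{kl}$. If $l$ has been selected, then $p_{kl}=I_{kl}=0$. Thus the sets have the prescribed law.

When $I_{kl}=1$ we have $\Ex_l\ge\log(1/q_{kl})$. Also $q_{kl}\le\sum_{i\le k}p_{il}$. The chain rule and \eqref{eq:omega} give
\[
H(J_k\mid J_0,\dots,J_{k-1})\le\sum_l\E\big[p_{kl}\log(1/q_{kl})+q_{kl}\big]\le\E\sum_{l\in J_k}\Ex_l+\sum_{i\le k}\E|J_i| ,
\]
where terms with $q_{kl}=0$ vanish. Multiply by $w_k$ and sum, using $\sum_{k\ge i}w_k\le2w_i$.
\end{proof}

We also need a standard bound for vector martingales.

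\begin{lemma}\label{lem:mart}
Let $(\xi_t)_{t\le T}$ be an adapted sequence in $\R^d$ such that $\E[e^{\langle y,\xi_t\rangle}\mid\mathcal F_{t-1}]\le e^{\|y\|_2^2/2}$ for all $y\in\R^d$. Let $c_t\in\K$ be predictable, with $\sum_t|c_t|^2\le w$ for a constant $w>0$. Then $X_t=\sum_{r\le t}c_r\xi_r$ satisfies
\[
\E\big(\max_t\|X_t\|_2^2-12dw\big)_+\le16we^{-d}.
\]
\end{lemma}

\begin{proof}
For real coefficients, $\E e^{\langle y,X_T\rangle}\le e^{w\|y\|_2^2/2}$. Averaging over $y=g/\sqrt{2w}$, with $g$ standard Gaussian, gives $\E\exp(\|X_T\|_2^2/(4w))\le2^{d/2}$. By Doob's inequality,
\[
\Prob\big(\max_t\|X_t\|_2^2\ge w(6d+4\lambda)\big)\le e^{-d-\lambda},\qquad\lambda\ge0.
\]
For complex coefficients, treat the real and imaginary parts separately. The level $w(12d+8\lambda)$ is then exceeded with probability at most $2e^{-d-\lambda}$. Integrate over $\lambda$.
\end{proof}

\subsection{Signal recovery in random fusion frames}\label{ssec:context}

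The ranges of the $P_i$ form a fusion frame exactly when $\sum_iP_i$ is invertible, that is, when every index is kept at least once. This has probability $(1-(1-\theta)^n)^N$. If this probability is at least $1/2$, then $N(1-\theta)^n\le\log2$, and so
\begin{equation}\label{eq:cover}
n\ge c\log N .
\end{equation}
The term $\log N$ in Theorem~\ref{thm:intro} is thus the covering condition of \cite{ABL}. Unlike \cite{ABL}, we decode all channels jointly. One channel may see the entire support, so separate decoding cannot handle all signals with $s>m$.

We now compare with earlier work. The closest is \cite{BR}, which treats an arbitrary sensor behind random sign masks. For unit columns, it proves two-sided bounds with order $s\log N$ masks on sparse vectors, and with order $\|A\|_{2\to2}^2\log N$ masks on all vectors. For the purpose of recovery, Proposition~\ref{prop:basic} improves both counts.

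Chun and Adcock study random sensors behind deterministic profiles. The guarantees of \cite{CA1} are nonuniform. Those of \cite{CA2} are uniform, but for identical sensors, diagonal profiles and canonical sparsity they ask for at least order $s$ measurements from each device. The matrix $\Phi$ is also a columnwise Khatri--Rao product. Restricted isometry bounds for such products appear in \cite{KM,FJ}, and general tools for sign-modulated matrices appear in \cite{KMR,KW}. These methods bound the matrix from both sides. Remark~\ref{rem:rip} shows that the upper bound can fail badly at the true threshold. We know of no earlier condition that is both necessary and sufficient for a general sensor.

Sidelobes are a familiar design heuristic \cite{LDP}. They enter single-device guarantees through cumulative coherence \cite{Tro04}, and through sensing dictionaries \cite{SV}, which play the role of our filters $u$. For one fixed support and $u_j=a_j$, a bound of the form of Theorem~\ref{thm:suff} can be obtained from Tropp's comparison theorem \cite{Tro25} and the estimate of Bandeira and van Handel \cite{BvH}. The difficulty here is to treat all supports at once without loss.

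Our proof uses local variances like those of van Handel \cite{vH}. It bounds the bias caused by conditioning through entropy, an idea due to Marton \cite{Mar}; see also \cite{RZ}.

\section{Examples and applications}\label{sec:examples}

This section uses only Definition~\ref{def:load}, in the form
\[
L_s(z)=\max_{|T|\ge s}\omega(s/|T|)\sum_{l\in T}|z_l|^2 .
\]

\subsection{Incoherent sensors}

\begin{proposition}\label{prop:basic}
Every sensor satisfies $\Lambda_s(A,\tau)\ge(s/m)\log(eN/s)$. If the columns have unit norm and $\mu=\max_{l\ne j}|a_l^*a_j|$, then
\[
\Lambda_s(A,1)\le\min\big\{1+\mu^2s\log(eN/s),\ \|A\|_{2\to2}^2\big\}.
\]
\end{proposition}

\begin{proof}
The orthogonal projection $\Pi$ onto the range of $A^*$ has trace at most $m$, so $\Pi_{jj}\le m/N$ for some $j$. If $a_j^*u=1$, then $1=|\ebf_j^*\Pi A^*u|^2\le(m/N)\|A^*u\|_2^2$. The window $T=[N]$ gives the lower bound.

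For the upper bound, take $u=a_j$. Then $\sum_{l\in T}|a_l^*a_j|^2\le\min\{1+\mu^2|T|,\|A\|_{2\to2}^2\}$, and $\omega\le1$.
\end{proof}

The two bounds match, up to the additive $1$, when $\mu^2\le1/m$. One example is the chirp sensor, with $m$ an odd prime, $N=m^2$, and columns
\[
a_{\alpha,\beta}=m^{-1/2}\big(e^{2\pi\mathrm i(\alpha t^2+\beta t)/m}\big)_{0\le t<m},\qquad0\le\alpha,\beta<m .
\]
Another consists of the rows of the Fourier matrix indexed by a Singer difference set, with $N=q^2+q+1$ and $m=q+1$ for a prime power $q$ \cite{XZG}. For both sensors and all $s\ge m$, Theorem~\ref{thm:intro} gives stable and robust recovery from a total of $nm\le Cs\log(eN/s)$ measurements. This is the order achieved by a freely designed matrix.

\begin{remark}\label{rem:rip}
The restricted isometry property cannot explain this. Take the chirp sensor with $m\le s\le N/256$, and let $k=\lfloor(N/(256s))^{1/3}\rfloor$. At least $s$ columns have $\alpha\le m/(16k^2)$ and $\beta\le m/(16k)$. Their phases lie in $[0,\pi/4]$ for $0\le t<k$. Each therefore has squared inner product at least $k/(2m)$ with the unit vector $k^{-1/2}\one_{\{0,\dots,k-1\}}$.

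If $P_1$ keeps at least $\theta s/2$ of these columns, the squared norm of $\Phi$ on $s$-sparse vectors is at least $\theta sk/(4mn)$. At the threshold, this has order $(N/s)^{1/3}/\log(eN/s)$, although the columns of $\Phi$ have norm at most $1$. The same happens with sign masks.
\end{remark}

\subsection{Gaussian sensors}

\begin{proposition}\label{prop:gauss}
Let the columns of $A$ be independent and uniform on the unit sphere of $\R^m$. Assume $\log N\le m\le s\le c_0N$, where $c_0$ is a small absolute constant. With probability at least $1-2/N$, for all $\tau\ge1$,
\[
c\,\frac sm\log^2\frac{eN}s\le\Lambda_s(A,\tau)\le C\,\frac sm\log^2\frac{eN}s .
\]
\end{proposition}

\begin{proof}
For a unit vector $y$, comparison with Gaussian moments gives $\E\exp(m\langle a_l,y\rangle^2/4)\le\sqrt2$. Apply Chernoff's bound and a union bound over $j$ and $T$. With probability at least $1-1/N$,
\[
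\sum_{l\in T}\langle a_l,a_j\rangle^2\le1+C\,\frac{|T|}m\log\frac{eN}{|T|}\qquad\text{for all $j$ and all }T\ne\varnothing .
\]
The choice $u=a_j$ gives the upper bound.

For the lower bound, put $q=2\sqrt{s/N}$. For $0\le\gamma\le1/2$, the cap $\{a:\langle a,y\rangle\ge\gamma\}$ has measure at least $ce^{-Cm\gamma^2}$. Since $q$ is small and $\log(1/q)\le m$, a cap of measure $q$ has $\gamma^2\ge c\log(eN/s)/m$.

We use the relative Vapnik--Chervonenkis inequality \cite{AST}. For a class of sets with growth function $G$, and the empirical measure $\nu_N$ of $N$ independent samples from $\nu$, it states that
\[
\Prob\Big(\sup_F\frac{\nu(F)-\nu_N(F)}{\sqrt{\nu(F)}}>t\Big)\le4\,G(2N)\,e^{-Nt^2/4}.
\]
Apply it to half-spaces with $t=\sqrt q/2$. Every cap of measure $q$ then contains at least $\sqrt{sN}$ columns, except with probability at most
\[
4\Big(\frac{2eN}{m+1}\Big)^{m+1}e^{-\sqrt{sN}/8}\le e^{-m}\le\frac1N .
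\]
Here we used $\sqrt{sN}\ge m\sqrt{N/m}$ and $N/m\ge1/c_0$. Any $u$ with $\langle a_j,u\rangle=1$ has norm at least $1$. Let $T$ index the columns in the cap centered at $u/\|u\|_2$. This window gives $L_s(A^*u)\ge s\log(e\sqrt{N/s})\,\gamma^2$.
\end{proof}

One such device handles sparsity $k$ of order $m/\log(eN/m)$. For $m\le s\le\sqrt N$, the number of copies needed therefore has order $(s/k)\log N$. Behind random projections, the principle that capacities add fails by exactly one logarithm. A squared logarithm is known to arise in restricted isometry bounds for subexponential columns \cite{ALPT,FJ}. Here it binds every robust decoder.

\subsection{Low-pass sensors}\label{ssec:lowpass}

\begin{proposition}\label{prop:lowpass}
Let $m\le N$ and $a_l=m^{-1/2}(e^{2\pi\mathrm i tl/N})_{0\le t<m}$. Put $R=N/m$ and $s'=\min(s,R)$. Then
\[
\frac1{16\pi\tau}\,s'\log\frac{eR}{s'}\le\Lambda_s(A,\tau)\le s'\log\frac{eR}{s'} .
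\]
\end{proposition}

\begin{proof}
Let $\phi(t)=t\,\omega(\min(1,s/t))$. Then $\phi$ is increasing, $\phi(t)/t$ is nonincreasing, and $\phi(R)=s'\log(eR/s')$. Since $AA^*=RI$, we have $\sum_{l\in T}|a_l^*a_j|^2\le\min(|T|,R)$. This gives $L_s(A^*a_j)\le\phi(R)$.

Conversely, $\|a_l-a_j\|_2\le2\pi|l-j|/R$, where $|l-j|$ is the cyclic distance. If $a_j^*u=1$ and $\|u\|_2\le\tau$, then $|a_l^*u|\ge1/2$ on a set of $t\ge R/(4\pi\tau)$ indices. A window of size $\max(s,t)$ containing this set gives $L_s(A^*u)\ge\phi(t)/4\ge\phi(R)/(16\pi\tau)$.
\end{proof}

The upper bound holds for every unit norm tight frame, so the low-pass sensor is the worst of them up to a constant. Remark~\ref{rem:local} shows that it does much better on signals whose sparsity is evenly distributed.

\section{Compressed sensing theory for an arbitrary sensor}\label{sec:theory}

\subsection{Signal models and recovery conditions}

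Fix a partition $\Gamma_1,\dots,\Gamma_r$ of $[N]$ and a pattern $\sbf=(s_1,\dots,s_r)$ of integers with $1\le s_\nu\le|\Gamma_\nu|$. For an integer $k\ge1$, let $\Sigma_{k\sbf}$ be the set of vectors with at most $ks_\nu$ nonzero entries in each $\Gamma_\nu$. Then $\Sigma_\sbf$ is the distributed sparsity model of \cite{ABL} for this partition, also called sparsity in levels. Ordinary sparsity is the case $r=1$. Put
\[
L_\sbf(z)=\sum_{\nu=1}^rL_{s_\nu}(z_{\Gamma_\nu}),
\]
and define $\Lambda_\sbf(A,\tau)$ as in Definition~\ref{def:load}, with $L_\sbf$ in place of $L_s$.

\begin{definition}
The system is \emph{$\tau$-robust on $\Sigma_\sbf$} if some decoder has $\ell^2$ error at most $\tau\eta$ for all $x\in\Sigma_\sbf$, all $\eta\ge0$ and all noise of level $\eta$. The decoder may depend on $A$, on the projections and on $\eta$.
\end{definition}

A $\tau$-robust system satisfies
\begin{equation}\label{eq:lower}
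\|v\|_2\le\tau\|\Phi v\|_2\qquad\text{for all }v\in\Sigma_{2\sbf}.
\end{equation}
Indeed, write $v=x-x'$ with $x,x'\in\Sigma_\sbf$. The measurements of $(x+x')/2$ are compatible with both signals at level $\eta=\|\Phi v\|_2/2$. Conversely, \eqref{eq:lower} implies $2\tau$-robustness: return any element of $\Sigma_\sbf$ that is compatible with the data.

\begin{theorem}\label{thm:main}
Let $A$ be any sensor, $\tau\ge1$ and $0<\varepsilon\le1/2$.
\begin{enumerate}
\item[(a)] If $n\ge C(\Lambda_\sbf(A,\tau)+\tau^2\log(N/\varepsilon))$, then the system is $C\tau$-robust on $\Sigma_\sbf$ with probability at least $1-\varepsilon$.
\item[(b)] If the system is $\tau$-robust on $\Sigma_\sbf$ with probability at least $1/2$, then $n\ge c(\tau^{-2}\Lambda_\sbf(A,C\tau)+\log N)$.
\end{enumerate}
\end{theorem}

Both directions use a relaxation of the windows. Let $\Pcal_\sbf$ be the set of $p\in[0,1]^N$ with $\sum_{l\in\Gamma_\nu}p_l\le s_\nu$ for all $\nu$.

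\begin{lemma}\label{lem:relax}
For every $z\in\K^N$,
\[
L_\sbf(z)\le\max_{p\in\Pcal_\sbf}\sum_l\omega(p_l)|z_l|^2\le4L_\sbf(z).
\]
\end{lemma}

\begin{proof}
All three expressions are additive over the blocks, so assume $r=1$ and write $L=L_s(z)$. The choice $p=(s/|T|)\one_T$ gives the first inequality.

For the second, order the $|z_l|$ decreasingly. The first $s$ terms contribute at most $L$. For $l>s$ we have $s\log(el/s)|z_l|^2\le L$. By \eqref{eq:omega} with $q=(s/l)^2$,
\[
\sum_{l>s}\omega(p_l)|z_l|^2\le\sum_{l>s}\Big(2p_l\log\frac ls+\frac{s^2}{l^2}\Big)|z_l|^2\le\frac Ls\sum_{l>s}\Big(2p_l+\frac{s^2}{l^2}\Big)\le3L.\qedhere
\]
\end{proof}

\subsection{Recovery above the threshold}

\begin{theorem}\label{thm:suff}
Let $\Scal$ be any family of subsets of $[N]$ with a nonempty member. Let $u_1,\dots,u_N\in\K^m$ satisfy $a_j^*u_j=1$ and $\|u_j\|_2\le\tau$. Put $h_{lj}=a_l^*u_j$ and
\[
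M=\E\max_{j\in[N]}\max_{S\in\Scal}\sum_{l\in S}|h_{lj}|^2\Ex_l .
\]
If $0<\varepsilon\le1/2$ and $n\ge C(M+\tau^2\log(N/\varepsilon))$, then with probability at least $1-\varepsilon$,
\[
\|v\|_2\le C\tau\|\Phi v\|_2\qquad\text{for all $v$ supported in a member of }\Scal .
\]
\end{theorem}

The proof takes a vector that violates the conclusion and reveals it gradually, together with the masks. Coordinates that suffer the most interference come first. Their masks are thus exposed while little is known about the vector, so they are nearly unbiased. The masks split into a martingale part and a small drift, and the martingale part yields a dual certificate.

\begin{proof}
Note that $\tau\ge1$, $M\ge1$, $h_{jj}=1$ and $|h_{lj}|\le\tau$.

\smallskip
\emph{Step 1: centering and conditioning.}
Let $d=\lfloor n/2\rfloor$ and $\kappa=\theta(1-\theta)$. For $i\le d$, put $D_i=P_{2i-1}-P_{2i}$. The diagonal entries $\beta_{il}$ of these matrices are independent and centered. They take values in $\{-1,0,1\}$ and have variance $2\kappa$. Moreover,
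\begin{equation}\label{eq:pair}
\sum_{i\le d}\|AD_iv\|_2^2\le2n\|\Phi v\|_2^2 .
\end{equation}
Write $\beta_l=(\beta_{il})_{i\le d}$. By Hoeffding's inequality,
\begin{equation}\label{eq:cols}
\|\beta_l\|_2^2\ge\kappa d\qquad\text{for all }l,
\end{equation}
except with probability at most $Ne^{-2\kappa^2d}\le\varepsilon/2$.

Let $\Bcal$ be the event that \eqref{eq:cols} holds and that some unit vector $x$, supported in a member of $\Scal$, satisfies
\begin{equation}\label{eq:bad}
\sum_{i\le d}\|AD_ix\|_2^2\le\frac{\kappa^2d}{64\tau^2}.
\end{equation}
By \eqref{eq:pair}, it suffices to show that $\Prob(\Bcal)\le\varepsilon/2$. Suppose the contrary. For each of the finitely many arrays $\beta\in\Bcal$, choose one such $x$, and call its support $S$. From now on, expectations and entropies of functions of $\beta$ refer to $Q=\Prob(\,\cdot\mid\Bcal)$.

\smallskip
\emph{Step 2: describing $x$ by levels.}
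The interference at $l$ is
\[
\psi_l=\sum_j|h_{lj}|^2|x_j|^2,\qquad\text{so that}\qquad|x_l|^2\le\psi_l\le\tau^2 .
\]
For $k\ge0$, let $w_k=2^{-k}\tau^2$ and $J_k=\{l\in S:\ w_k/2<\psi_l\le w_k\}$. These sets partition $S$, and only finitely many levels occur. Write $w(l)=w_k$ for $l\in J_k$. Since $\sum_j|x_j|^2=1$, every $t\in[0,\infty)^N$ satisfies
\begin{equation}\label{eq:convex}
\sum_{l\in S}w(l)t_l\le2\sum_j|x_j|^2\sum_{l\in S}|h_{lj}|^2t_l\le2\max_j\max_{S'\in\Scal}\sum_{l\in S'}|h_{lj}|^2t_l .
\end{equation}
Taking $t_l=1$ and using Jensen's inequality, we get
\begin{equation}\label{eq:sumw}
\sum_{l\in S}w(l)\le2M .
\end{equation}

Let $\gamma_k=\frac18\sqrt{w_k/M}$. For $l\in J_k$, round the real and imaginary parts of $x_l/\gamma_k$ toward zero. Call the resulting Gaussian integer $z_l$, and put $\tilde x_l=\gamma_kz_l$. Put $\tilde x_l=0$ off $S$. By \eqref{eq:sumw}, $\|x-\tilde x\|_2\le1/4$. Hence
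\begin{equation}\label{eq:round}
|\tilde x_l|\le|x_l|,\qquad0\le\re(\bar x_l\tilde x_l)\le w(l)\quad(l\in S),\qquad\sum_{l\in S}\re(\bar x_l\tilde x_l)\ge\frac34 .
\end{equation}
Also $\sum_{l\in S}w(l)|z_l|^2=64M\|\tilde x\|_2^2\le64M$.

Let $Y_k=(J_k,(z_l)_{l\in J_k})$. The sum of $e^{-|z|^2}$ over the Gaussian integers is less than $e^2$. Gibbs' inequality therefore gives
\[
H(Y_k\mid Y_0,\dots,Y_{k-1})\le H(J_k\mid J_0,\dots,J_{k-1})+\E\sum_{l\in J_k}(|z_l|^2+2).
\]
Apply Lemma~\ref{lem:entropy} to the law of $(J_k)$ under $Q$. Each value of $(J_k)$ comes from some $x$, so \eqref{eq:convex} holds with $t_l=\Ex_l$ in the coupling. Together with \eqref{eq:sumw}, this gives
\[
\sum_kw_kH(J_k\mid J_0,\dots,J_{k-1})\le6M.
\]
Thus $\sum_kw_kH(Y_k\mid Y_0,\dots,Y_{k-1})\le(6+64+4)M$. By the chain rule and the geometric decay of the weights,
\begin{equation}\label{eq:ent}
\sum_kw_kH(Y_0,\dots,Y_k)\le148M .
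\end{equation}

\smallskip
\emph{Step 3: martingale and drift.}
Expose $Y_0$, then the columns $\beta_l$ with $l\in J_0$, then $Y_1$, then the columns with $l\in J_1$, and so on. Each column is exposed one entry at a time. Formally, time runs through the triples $(k,l,i)$ in lexicographic order. The variable $Y_k$ is exposed before the first triple of level $k$, and nothing happens at a triple with $l\notin J_k$. For $j,l\in S$, write $j\prec l$ if $\beta_j$ is exposed before $\beta_l$.

For $l\in S$, let $\rho_{il}$ be the conditional expectation of $\beta_{il}$ given everything exposed before it. Put $\xi_{il}=\beta_{il}-\rho_{il}$, and write $\rho_l,\xi_l\in\R^d$ for the corresponding columns. The $\xi_{il}$ are martingale differences. Each has conditional variance at most $1$, lies conditionally in an interval of length $2$, and has modulus at most $2$. The number $\tilde x_l$ is known before $\beta_l$ is exposed.

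Fix a value $y$ of $(Y_0,\dots,Y_k)$, with probability $Q(y)>0$. The law of $\beta$ given $\Bcal$ and $y$ has relative entropy
\[
\log\frac1{\Prob(\Bcal)}+\log\frac1{Q(y)}
\]
with respect to the original product law. Given $y$, the order of exposure up to level $k$ is deterministic. Expand the relative entropy by the chain rule in this order, and keep only the entries of level $k$.

By Pinsker's inequality, a law on $[-1,1]$ with mean $\rho$ has relative entropy at least $\rho^2/2$ with respect to any centered law on $[-1,1]$. Averaging over $y$ gives
\[
\E\sum_{l\in J_k}\|\rho_l\|_2^2\le2H(Y_0,\dots,Y_k)+2\log(2/\varepsilon).
\]
By \eqref{eq:ent} and $\sum_kw_k\le2\tau^2$,
\begin{equation}\label{eq:drift}
\E\sum_{l\in S}w(l)\|\rho_l\|_2^2\le\Delta:=296M+4\tau^2\log(2/\varepsilon).
\end{equation}

\smallskip
\emph{Step 4: the certificate.}
Define
\[
U_i=\sum_{j\in S}\tilde x_j\xi_{ij}u_j\in\K^m,\qquad V_l=(a_l^*U_i)_{i\le d}=\sum_{j\in S}h_{lj}\tilde x_j\xi_j\in\K^d .
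\]
Orthogonality of martingale differences gives
\begin{equation}\label{eq:U}
\E\sum_{i\le d}\|U_i\|_2^2\le d\tau^2 .
\end{equation}
For $l\in S$, write $V_l=V_l^-+\tilde x_l\xi_l+V_l^+$, where $V_l^-$ collects the terms with $j\prec l$ and $V_l^+$ those with $l\prec j$.

Fix $l\in[N]$ and $k\ge0$. The partial sums of $V_l$, in order of exposure, form a martingale with predictable coefficients $h_{lj}\tilde x_j$. Stop it just before the sum of their squared moduli would exceed $w_k$. By Hoeffding's lemma, Lemma~\ref{lem:mart} applies. So the maximal squared norm of the stopped martingale is at most $12dw_k+Z_{lk}$, where $Z_{lk}\ge0$ and $\E Z_{lk}\le16w_ke^{-d}$.

On the event $\{l\in J_k\}$ no stopping occurs, because $\sum_j|h_{lj}\tilde x_j|^2\le\psi_l\le w_k$. With $Z_l=\sum_kZ_{lk}$, we obtain
\begin{equation}\label{eq:V}
\max\big(\|V_l\|_2^2,\|V_l^-\|_2^2\big)\le12d\,w(l)+Z_l\quad(l\in S),\qquad\E\sum_lZ_l\le32N\tau^2e^{-d}\le1 .
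\end{equation}

\smallskip
\emph{Step 5: testing the certificate.}
Let $y\cdot y'=\sum_iy_iy_i'$, and consider
\[
G=\sum_{i\le d}(AD_ix)^*U_i=\sum_{l\in S}\bar x_l\,\beta_l\cdot V_l .
\]
By \eqref{eq:bad}, \eqref{eq:U} and the Cauchy--Schwarz inequality, $\E|G|\le\kappa d/8$. On the other hand, $G=G_0+G_1+G_2+G_3$, where
\begin{align*}
G_0&=\sum_{l\in S}\bar x_l\tilde x_l\|\xi_l\|_2^2,& G_1&=\sum_{l\in S}\bar x_l\,\xi_l\cdot V_l^-,\\
G_2&=\sum_{l\in S}\bar x_l\,\xi_l\cdot V_l^+,& G_3&=\sum_{l\in S}\bar x_l\,\rho_l\cdot V_l .
\end{align*}
We have $\|\xi_l\|_2^2\ge\frac12\|\beta_l\|_2^2-\|\rho_l\|_2^2$. Hence \eqref{eq:cols}, \eqref{eq:round} and \eqref{eq:drift} give
\[
\E\re G_0\ge\frac{3\kappa d}8-\Delta .
\]

For $G_1$ and $G_2$, we first remove $x$ by the Cauchy--Schwarz inequality. We then argue for each fixed pair $(l,k)$ on the event $\{l\in J_k\}$, and sum. This event and $V_l^-$ are known before $\beta_l$ is exposed. By \eqref{eq:V} and \eqref{eq:sumw},
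\[
\E|G_1|^2\le\E\sum_{l\in S}|\xi_l\cdot V_l^-|^2\le\E\sum_{l\in S}\|V_l^-\|_2^2\le24dM+1\le25dM .
\]
Next, $\xi_l\cdot V_l^+$ is a sum of the later differences $\xi_{ij}$, with predictable coefficients $h_{lj}\tilde x_j\xi_{il}$. Therefore
\[
\E|G_2|^2\le\E\sum_{l\in S}|\xi_l\cdot V_l^+|^2\le\E\sum_{l\in S}\|\xi_l\|_2^2\,\psi_l\le8dM .
\]
Finally, \eqref{eq:drift}, \eqref{eq:V} and $|x_l|^2\le w(l)$ give
\[
(\E|G_3|)^2\le\Big(\E\sum_{l\in S}w(l)\|\rho_l\|_2^2\Big)\Big(\E\sum_{l\in S}\frac{|x_l|^2}{w(l)}\|V_l\|_2^2\Big)\le\Delta(12d+1).
\]
Comparing with $\E|G|\le\kappa d/8$, we find
\[
\frac{\kappa d}4\le\Delta+8\sqrt{dM}+\sqrt{13d\Delta}.
\]
This is false when the constant in the assumption on $n$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main}(a) and \ref{thm:intro}(a)]
Let $\Lambda=\Lambda_\sbf(A,\tau)$, and choose minimizers $u_j$ in its definition. Let $\Scal$ be the family of supports of $\Sigma_{k\sbf}$, and put
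\[
F_j=\max_{S\in\Scal}\Big(\sum_{l\in S}|h_{lj}|^2\Ex_l\Big)^{1/2}.
\]
For fixed $j$, let $p_l$ be the probability that $l$ belongs to the maximizing set, with ties broken by a fixed rule. Then $p/k\in\Pcal_\sbf$. By \eqref{eq:expevent}, \eqref{eq:omega} and Lemma~\ref{lem:relax},
\[
\E F_j^2\le\sum_l\omega(p_l)|h_{lj}|^2\le4k\Lambda .
\]
Write $\Ex_l=(g_l^2+\tilde g_l^2)/2$ with independent standard Gaussian variables. Then $F_j$ is a $(\tau/\sqrt2)$-Lipschitz function of them, so $\Prob(F_j>\E F_j+t)\le e^{-t^2/\tau^2}$. A union bound and integration give
\[
M=\E\max_jF_j^2\le8k\Lambda+2\tau^2\log(eN).
\]

Let $C_0$ be the constant in the conclusion of Theorem~\ref{thm:suff}. It does not depend on $k$. If $n\ge C(k\Lambda+\tau^2\log(N/\varepsilon))$, then $\|v\|_2\le C_0\tau\|\Phi v\|_2$ on $\Sigma_{k\sbf}$ with probability at least $1-\varepsilon$. The choice $k=2$ proves Theorem~\ref{thm:main}(a). The choice $r=1$ and $k=\lceil16C_0^2\tau^2\rceil$, with Lemma~\ref{lem:transfer}, proves Theorem~\ref{thm:intro}(a).
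\end{proof}

\begin{remark}\label{rem:local}
Take the low-pass sensor of Section~\ref{ssec:lowpass}, with $R=N/m$ an integer. Let the $\Gamma_\nu$ be the $m$ consecutive intervals of length $R$, and let all $s_\nu$ equal $s_0$. The total sparsity is $s=ms_0$. The Dirichlet kernel obeys $|a_l^*a_j|\le\min(1,R/(2|l-j|))$, so $\sum_\nu\max_{l\in\Gamma_\nu}|a_l^*a_j|^2\le4$. Hence
\[
\Lambda_\sbf(A,1)\le4s_0\log\frac{eR}{s_0}=4\,\frac sm\log\frac{eN}s .
\]
On these signals the low-pass sensor achieves the count that the chirp sensor achieves on all $s$-sparse signals. This quantifies the benefit of local sparsity advocated in \cite{ABL}.
\end{remark}

\subsection{Failure below the threshold}

\begin{theorem}\label{thm:nec}
Fix $j\in[N]$ and $\tau\ge1$. Suppose that, with probability at least $1/2$,
\begin{equation}\label{eq:oneentry}
|v_j|\le\tau\|\Phi v\|_2\qquad\text{for all }v\in\Sigma_{2\sbf}.
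\end{equation}
Then there is $u\in\K^m$ with
\[
a_j^*u=1,\qquad\|u\|_2\le C\tau,\qquad L_\sbf(A^*u)\le C\tau^2(n+\log N).
\]
\end{theorem}

The idea is to turn a dense approximation of $a_j$ by the columns of $A$ into a sparse approximation of $\Phi\ebf_j$ by the columns of $\Phi$. We keep only indices whose masks are unusually correlated with that of $j$. The next lemma shows that this selection gains a logarithm.

\begin{lemma}\label{lem:imitate}
Let $y\in\{0,1\}^n$ and $0<q\le1/2$. Let $b\in\{0,1\}^n$ have independent Bernoulli$(\theta)$ entries. There is a real random variable $f$, depending on $b$ and on auxiliary randomness, such that
\[
\Prob(f\ne0)\le q,\qquad\E[fb]=y,\qquad\E f^2\le C\,\frac{n+\log(e/q)}{\omega(q)} .
\]
\end{lemma}

\begin{proof}
Let $I$ be the support of $y$, and let $d=|I|$. If $d=0$, take $f=0$. Otherwise, let $b'$ be an independent copy of $b$, and put $X=\sum_{i\in I}(b_i-b_i')$. Let $\chi$ indicate that $|X|$ lies in the top fraction $q$ of its distribution. Ties are broken by an independent variable, so that $\E\chi=q$. Then $\E[\chi|X|]\ge\E[\one_F|X|]$ for every event $F$ of probability $q$.

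Put $k=\min(d,\lfloor\log_2(1/q)\rfloor)\ge1$. Split $I$ into $k$ groups of size at least $d/(2k)$, with sums $X_1,\dots,X_k$. Each sum satisfies $\E X_t^4\le C(\E X_t^2)^2$, so H\"older's inequality gives $\E|X_t|\ge c\sqrt{d/k}$. By symmetry, $X_t=\zeta_t|X_t|$ with independent uniform signs $\zeta_t$ that are independent of the moduli.

Let $F$ be the event that all these signs are positive, intersected with an independent event of probability $2^kq\le1$. Then $\Prob(F)=q$, and
\[
\E[\chi|X|]\ge\E[\one_F|X|]=q\sum_t\E|X_t|\ge cq\sqrt{dk}.
\]

Define $f=2d\,\chi\sgn(X)/\E[\chi|X|]$. Exchanging $b$ and $b'$ changes the sign of $f$. Thus $\E f=0$, and $\E[fb_i]=0$ for $i\notin I$ by independence. For $i\in I$, this symmetry and exchangeability give
\[
\E[fb_i]=\tfrac12\E[f(b_i-b_i')]=\frac{\E[fX]}{2d}=1 .
\]
Finally, $\E f^2\le Cd/(qk)$ and $d/k\le1+Cn/\log(e/q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
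Put $n'=n+\log N$. Fix $p\in\Pcal_\sbf$, and let $q_l=\max(p_l,1/N)/16$. Then $\omega(p_l)\le16\,\omega(q_l)$ and $\sum_{l\in\Gamma_\nu}q_l\le s_\nu/8$. Cut each set $\Gamma_\nu\setminus\{j\}$ into bins, closing a bin as soon as its $q$-mass reaches $1/8$. This produces at most $s_\nu$ bins, each of mass at most $1/4$.

Condition on $b_j$. For each $l\ne j$, apply Lemma~\ref{lem:imitate} with $y=b_j$, $b=b_l$ and $q=q_l$, using independent auxiliary randomness. Call the result $f_l$. Let $F_l$ be the event that $f_{l'}=0$ for all other $l'$ in the bin of $l$. It has probability at least $3/4$ and is independent of $(f_l,b_l)$. Put $g_l=f_l\one_{F_l}/\Prob(F_l)$. Then
\[
\E[g_lb_l]=b_j,\qquad\E g_l^2\le Cn'/\omega(q_l).
\]
At most one $g_l$ is nonzero in each bin, and different bins are independent. Set $g_j=1$.

For a deterministic $z\in\K^N$, consider
\[
v=\ebf_j-\sum_lz_lg_l\ebf_l\in\Sigma_{2\sbf},\qquad\Psi(z)=\|a_j-Az\|_2^2+n'\sum_l\frac{|z_l|^2}{\omega(q_l)} .
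\]
The conditional mean of $\Phi v$ is $n^{-1/2}b_j\otimes(a_j-Az)$. Its conditional variance is the sum of the variances of the bins. Since each bin has at most one nonzero term, this sum is at most $\sum_{l\ne j}|z_l|^2\E g_l^2$. Averaging over $b_j$, we get $\E\|\Phi v\|_2^2\le C\Psi(z)$.

By Markov's inequality, $\|\Phi v\|_2^2\le3C\Psi(z)$ with probability at least $2/3$. This event meets the event \eqref{eq:oneentry}, and $v_j=1-z_j$. Hence $|1-z_j|^2\le C\tau^2\Psi(z)$. Also $|z_j|^2\le\Psi(z)$. It follows that
\begin{equation}\label{eq:psi}
\Psi(z)\ge c\tau^{-2}\qquad\text{for all }z\in\K^N .
\end{equation}

Now let $z$ minimize $\Psi$, and put $\varrho=a_j-Az$. The normal equations read $a_l^*\varrho=n'z_l/\omega(q_l)$. They give
\[
a_j^*\varrho=\|\varrho\|_2^2+z^*A^*\varrho=\Psi(z)=\|\varrho\|_2^2+\frac1{n'}\sum_l\omega(q_l)|a_l^*\varrho|^2 .
\]
So $u=\varrho/\Psi(z)$ satisfies $a_j^*u=1$ and, by \eqref{eq:psi},
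\[
\|u\|_2^2+\frac1{16n'}\sum_l\omega(p_l)|a_l^*u|^2\le\frac1{\Psi(z)}\le C\tau^2 .
\]

We have shown that for each $p\in\Pcal_\sbf$, the compact convex set $\{u:a_j^*u=1,\ \|u\|_2\le C\tau\}$ contains a point with $\sum_l\omega(p_l)|a_l^*u|^2\le C\tau^2n'$. This sum is continuous, convex in $u$ and concave in $p$. By the minimax theorem, one $u$ serves all $p$. Lemma~\ref{lem:relax} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main}(b) and \ref{thm:intro}(b)]
With probability at least $1/2$, inequality \eqref{eq:lower} holds. Then no column of $\Phi$ vanishes, so \eqref{eq:cover} gives $n\ge c\log N$. Inequality \eqref{eq:lower} also implies \eqref{eq:oneentry} for every $j$. Theorem~\ref{thm:nec} yields $\Lambda_\sbf(A,C\tau)\le C\tau^2n$. Theorem~\ref{thm:intro}(b) is the case $r=1$.
\end{proof}

The two directions combine into a statement that does not mention the load. Estimating the hardest single entry takes as many devices as recovering the whole signal, up to constants and the covering term.

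\begin{corollary}
Let $\tau\ge1$. Suppose that for each $j$ separately, with probability at least $1/2$, $n_0$ random projections allow some estimator to find $x_j$ within $\tau\eta$, for all $s$-sparse $x$, all $\eta\ge0$ and all noise of level $\eta$. If $n\ge C\tau^4(n_0+\log(N/\varepsilon))$, then with probability at least $1-\varepsilon$, \eqref{eq:bpdn} satisfies \eqref{eq:guarantee} for all signals.
\end{corollary}

\begin{proof}
The midpoint argument used for \eqref{eq:lower} gives \eqref{eq:oneentry} for each $j$, with $n_0$ projections. Theorem~\ref{thm:nec} gives $\Lambda_s(A,C\tau)\le C\tau^2(n_0+\log N)$. Apply Theorem~\ref{thm:intro}(a).
\end{proof}

\section{Conclusion}

Behind random coordinate projections, robust sparse recovery has two obstructions. The projections must form a fusion frame, and they must outnumber the sidelobe load of the sensor. Up to constants, there is no other, whatever the sensor.

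The result has limits. The constants depend on the density $\theta$. The two bounds differ by a power of $\tau$, so they do not determine the threshold for noiseless recovery. Sparsity is taken in the basis that diagonalizes the projections, and general dictionaries are not covered.

Finally, projections tailored to the sensor can beat random ones. Consider the $N$ columns $\ebf_1$ and $(\ebf_1+\ebf_l)/\sqrt2$, $2\le l\le N$. For fixed $\tau$ and large $N$, their load has order $s\log(eN/s)$. Yet the two projections onto $\{1\}$ and its complement recover every signal robustly. Finding the least number of tailored projections for a general sensor remains open.

\end{document}
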